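\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\vrad}{\mathrm{vrad}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}
\small

\title{\bf Negative moments of the volume of projections\\ beyond Lutwak's exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize Let $K$ be a convex body in $\R^n$, $1\ls k\ls n-1$, and let $W_{[k,-p]}(K)$ be the normalized moment of order $-p$ of the volume of a random $k$-dimensional projection of $K$. The case $p=n$ is the affine quermassintegral $\Phi_{[k]}(K)$, and $p=\infty$ gives the smallest projection. We prove that, for every $K$ in any position and every $p\gr n$,
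$$W_{[k,-p]}(K)\asymp \Phi_{[k]}(K)^{\frac np}\,W_{[k,-\infty]}(K)^{1-\frac np}$$
with absolute constants, and that the ratio of the two sides tends to $1$ as $p/n\to\infty$. Chasapis and Skarmogiannis showed that $W_{[k,-p]}(K)\ls C\sqrt{n/k}$ for isotropic unconditional $K$ when $p\gr C(n-k)\log n$. We determine how far this can be improved. For $p\gr n$, the supremum over unconditional bodies is of order $\sqrt{n/k}\,\min\{k,\log(en/k)\}^{n/(2p)}$, and the cross-polytope attains this order. Thus an exponent of order $n\log\log n$ always suffices, and it is necessary when $\log n\ls k\ls\sqrt n$ and $n$ is large.
\end{abstract}

\section{Introduction}

Let $K$ be a convex body in $\R^n$ and $1\ls k\ls n-1$. The distribution of the volume of a random $k$-dimensional projection of $K$ can be studied through the negative moments
$$W_{[k,-p]}(K)=\vol_n(K)^{-\frac1n}\left(\int_{G_{n,k}}\vol_k(P_F(K))^{-p}\,d\nu_{n,k}(F)\right)^{-\frac1{kp}},\qquad p>0,$$
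where $\nu_{n,k}$ is the Haar probability measure on the Grassmannian $G_{n,k}$. They are non-increasing in $p$, with limit
$$W_{[k,-\infty]}(K)=\vol_n(K)^{-\frac1n}\min_{F\in G_{n,k}}\vol_k(P_F(K))^{\frac1k}.$$
The exponent $p=n$ is special. The quantity $\Phi_{[k]}(K):=W_{[k,-n]}(K)$ is a normalization of Lutwak's affine quermassintegral \cite{Lu}, and Grinberg \cite{Gr} proved that it is affinely invariant.

Paouris and Pivovarov \cite{PP} showed that $\Phi_{[k]}(K)\gr c\sqrt{n/k}$. E.~Milman and Yehudayoff \cite{MY} later proved Lutwak's conjecture that ellipsoids are the minimizers. In the other direction, Dafnis and Paouris \cite{DP} asked whether $\Phi_{[k]}(K)\ls C\sqrt{n/k}$, and obtained this up to a factor $\log n$. The recent bounds of Paouris and Pathak for the classical quermassintegrals \cite[Theorem~1.3]{PPa}, together with H\"older's inequality and affine invariance, give
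\begin{equation}\label{eq:general}
\Phi_{[k]}(K)\ls C\sqrt{n/k}\,\sqrt{\log(en/k)}
\end{equation}
for every convex body $K$. Reverse H\"older inequalities for moments of small order appear in the work of Paouris, Pivovarov and Valettas \cite{PPV}.

Our starting point is the paper of Chasapis and Skarmogiannis \cite{CS}. They obtained \eqref{eq:general} for unconditional bodies and $k\gr\log n$, and then looked for the smallest $p$ at which the logarithm disappears. For unconditional $K$ in the isotropic position, \cite[Theorem~1.6]{CS} gives
\begin{equation}\label{eq:CS}
W_{[k,-p]}(K)\ls C\sqrt{n/k}\qquad\hbox{whenever } p\gr C(n-k)\log n.
\end{equation}
The proof finds one small projection of the cross-polytope $B_1^n$ and integrates over a neighborhood of radius $1/\sqrt n$ in $G_{n,k}$, whose measure is at least $(c/\sqrt n)^{k(n-k)}$.

In this note we find the correct range in \eqref{eq:CS}. It comes from a formula that holds for all convex bodies: beyond Lutwak's exponent, the moments are determined by the affine quermassintegral and the smallest projection.

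\begin{theorem}\label{th:main}
Let $K$ be a convex body in $\R^n$, $1\ls k\ls n-1$ and $p\gr n$. Then
$$1\ls\frac{W_{[k,-p]}(K)}{\Phi_{[k]}(K)^{\frac np}\,W_{[k,-\infty]}(K)^{1-\frac np}}\ls\Big(\frac{Cp}{n}\Big)^{\frac{4n}p},$$
where $C>0$ is an absolute constant.
\end{theorem}

No symmetry or special position is assumed. The right hand side is bounded by an absolute constant and tends to $1$ as $p/n\to\infty$. The left inequality is elementary. The right one follows from a two-sided estimate for the measure of the set of almost minimal projections. Put
$$\rho_k(K)=\Phi_{[k]}(K)/W_{[k,-\infty]}(K)\gr1.$$

\begin{theorem}\label{th:smallball}
Let $K$ be a convex body in $\R^n$, $1\ls k\ls n-1$ and $0<\varepsilon\ls1$. Let $\mathcal A_\varepsilon$ be the set of $F\in G_{n,k}$ for which $\vol_k(P_F(K))^{1/k}$ is at most $1+\varepsilon$ times its minimum over $G_{n,k}$. Then
$$\Big(\frac{c\,\varepsilon^4}{\rho_k(K)}\Big)^{kn}\ls\nu_{n,k}(\mathcal A_\varepsilon)\ls\Big(\frac{1+\varepsilon}{\rho_k(K)}\Big)^{kn},$$
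where $c>0$ is an absolute constant.
\end{theorem}

We do not know the best power of $\varepsilon$ here. It does not affect the leading term of the threshold
$$p_A(K,k):=\inf\{p\gr n: W_{[k,-p]}(K)\ls A\,W_{[k,-\infty]}(K)\},\qquad A>1.$$
For fixed $A$ we will see that, uniformly in $n$, $k$ and $K$,
\begin{equation}\label{eq:threshold}
p_A(K,k)=(1+o(1))\,\frac{n\log\rho_k(K)}{\log A}\qquad\hbox{as }\rho_k(K)\to\infty.
\end{equation}
As a first application we obtain the worst case among isotropic bodies.

\begin{theorem}\label{th:iso}
Fix $A>1$. As $n/k\to\infty$, the supremum of $p_A(K,k)$ over isotropic convex bodies $K$ in $\R^n$ is
$$(1+o(1))\,\frac{n\log(n/k)}{2\log A},$$
and the same asymptotic formula holds for the cube.
\end{theorem}

Finally, we return to \eqref{eq:CS}. As in \cite{CS}, a convex body is called unconditional if some linear image of it is symmetric in the coordinate hyperplanes. We write
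$$\Lambda=\Lambda_{n,k}:=\min\{k,\log(en/k)\}.$$

\begin{theorem}\label{th:unco}
Let $1\ls k\ls n-1$ and $p\gr n$. Every unconditional convex body $K$ in $\R^n$, in any position, satisfies
$$W_{[k,-p]}(K)\ls C\sqrt{n/k}\;\Lambda^{\frac n{2p}},\qquad\hbox{while}\qquad W_{[k,-p]}(B_1^n)\gr c\sqrt{n/k}\;\Lambda^{\frac n{2p}}.$$
Here $c,C>0$ are absolute constants.
\end{theorem}

At the endpoint $p=n$, the lower bound shows that the logarithm in \cite[Theorem~1.5]{CS} cannot be removed, so the question of Dafnis and Paouris has a negative answer. The rest of the range gives the optimal form of \eqref{eq:CS}.

\begin{corollary}\label{cor:unco}
Let $1\ls k\ls n-1$. There are absolute constants $c,C>0$ for which the following hold.
\begin{itemize}
\item[\rm(a)] If $p\gr n\log(e\Lambda)$, then $W_{[k,-p]}(K)\ls C\sqrt{n/k}$ for every unconditional convex body $K$ in $\R^n$.
\item[\rm(b)] If $A\gr2$, $\Lambda\gr CA^2$ and $W_{[k,-p]}(B_1^n)\ls A\sqrt{n/k}$ for some $p>0$, then $p\gr c\,n\log\Lambda/\log A$.
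\item[\rm(c)] For fixed $A>1$, we have $p_A(B_1^n,k)=(1+o(1))\dfrac{n\log\Lambda}{2\log A}$ as $\Lambda\to\infty$.
\end{itemize}
\end{corollary}

Note that $\Lambda\ls\log(en)$ always, and that $\Lambda\asymp\log n$ when $\log n\ls k\ls\sqrt n$. In this range of $k$ the true threshold in \eqref{eq:CS} is therefore of order $n\log\log n$.

Let us describe the idea of the proof. When $k=1$ and $K$ is symmetric, the moment of order $-n$ computes the volume of $K^\circ$. Theorem~\ref{th:smallball} then reflects the familiar fact that $K^\circ$ contains a translate of $\varepsilon K^\circ$ next to its farthest point. For $k\gr2$ we replace $K^\circ$ by the set of $k\times n$ matrices $\Gamma$ for which $\Gamma K$ has small covering numbers. The volume of this set computes $\Phi_{[k]}(K)$. The set need not be convex, but the covering argument behind V.~Milman's reverse Brunn--Minkowski inequality \cite{Mi} is an adequate substitute. It allows us to place a fixed proportion, depending on $k$, of a small copy of the set next to the matrix of a minimal projection.

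\section{Notation and background}

We write $B_2^k$ for the Euclidean unit ball of $\R^k$, $\omega_k$ for its volume, and $\vrad(D)=(\vol_k(D)/\omega_k)^{1/k}$ for the volume radius of a $k$-dimensional body $D$. Recall that $\omega_k^{1/k}\asymp k^{-1/2}$. The letters $c,C,c_1,\dots$ stand for absolute positive constants, and $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to such constants. The covering number $N(D_1,D_2)$ is the least number of translates of $D_2$ whose union contains $D_1$.

For a symmetric convex body $D$ in $\R^k$, the Blaschke--Santal\'o inequality and its reverse, due to Bourgain and Milman \cite{BM}, state that
\begin{equation}\label{eq:santalo}
c\ls\vrad(D)\,\vrad(D^\circ)\ls1.
\end{equation}
A convex body $K$ is isotropic if it has volume $1$, barycenter $0$ and covariance matrix $L_K^2I$ for some $L_K>0$. One always has $L_K\gr c$. We refer to \cite{BGVV} for these notions.

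The set of $k\times n$ matrices carries Lebesgue measure, denoted by $\vol_{kn}$ or $d\Gamma$, and $\|\cdot\|$ is the operator norm. Put $\Delta(\Gamma)=\det(\Gamma\Gamma^T)^{1/2}$. If $\Gamma$ has rank $k$ and row space $F(\Gamma)\in G_{n,k}$, then
\begin{equation}\label{eq:image}
\vol_k(\Gamma K)=\Delta(\Gamma)\,\vol_k(P_{F(\Gamma)}(K)).
\end{equation}

We use the linear Blaschke--Petkantschin formula \cite[Theorem~7.2.1]{SW} in the following form. Let $m$ be the measure on $k\times k$ matrices with density $b_{n,k}|\det M|^{n-k}$, where $b_{n,k}>0$ is the constant in that formula. For each $F\in G_{n,k}$, let $\Gamma_F$ be any $k\times n$ matrix with row space $F$. Then, for every Borel function $f\gr0$,
\begin{equation}\label{eq:BP}
\int f(\Gamma)\,d\Gamma=\int_{G_{n,k}}\Big(\Delta(\Gamma_F)^n\int f(M\Gamma_F)\,dm(M)\Big)\,d\nu_{n,k}(F).
\end{equation}
The usual statement is the case where $\Gamma_F$ has orthonormal rows. A linear change of the variable $M$ shows that the expression in parentheses does not depend on the choice of $\Gamma_F$. In particular, this choice need not be measurable.

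Our main tool is the existence of regular $M$-positions.

\begin{theorem}\label{th:regular}
There is an absolute constant $\beta>0$ such that every convex body in $\R^k$ has an invertible linear image $D$ with $\vol_k(D)=\omega_k$ and
\begin{equation}\label{eq:regular}
\max\{N(D,tB_2^k),\,N(B_2^k,tD)\}\ls e^{\beta k/t}\qquad\hbox{for all }t\gr1.
\end{equation}
\end{theorem}

For symmetric bodies this is due to Pisier \cite{Pi}. Vritsiou \cite{Vr} treated general bodies, with a smaller power of $t$. The statement above follows from the theorem of Paouris and Pathak \cite[Theorem~1.1]{PPa}; see also \cite[Corollary~6.4]{Br}, where it is stated with the stronger bound $\exp(Ckt^{-2}\log(1+t))$.

We also need a lower bound for the volume of a random polytope.

\begin{theorem}\label{th:random}
There are absolute constants $\alpha,c>0$ with the following property. Let $D$ be a symmetric convex body in $\R^k$, let $n\gr\alpha k$, and let $y_1,\dots,y_n$ be independent and uniformly distributed in $D$. Then, with probability at least $1/2$,
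$$\vrad(\conv\{\pm y_1,\dots,\pm y_n\})\gr c\sqrt{\Lambda_{n,k}/k}\;\vrad(D).$$
\end{theorem}

This is a combination of two known results, both recalled in \cite[Sections 2 and 3]{CS}. By linear invariance we may take $D$ isotropic. Put $q=\min\{k,c\log(n/k)\}$, so that $q\gr1$ and $q\asymp\Lambda_{n,k}$ if $\alpha$ is large. Dafnis, Giannopoulos and Tsolomitis \cite{DGT} proved that, with the stated probability, the polytope contains $cZ_q(D)$, where $Z_q(D)$ is the $L_q$-centroid body. Lutwak, Yang and Zhang \cite{LYZ} proved that $\vol_k(Z_q(D))^{1/k}\gtrsim\sqrt{q/k}$.

\section{Affine quermassintegrals as volumes of sets of matrices}

Fix a convex body $K$ in $\R^n$ and $1\ls k\ls n-1$. We set
$$v(F)=\vrad(P_F(K)),\qquad v_0=\min_{F\in G_{n,k}}v(F),\qquad \overline v=\Big(\int_{G_{n,k}}v^{-kn}\,d\nu_{n,k}\Big)^{-\frac1{kn}}.$$
The function $v$ is positive and continuous, and $\rho_k(K)=\overline v/v_0$.

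By Theorem~\ref{th:regular}, for each $F$ we may choose a matrix $\Gamma_F$ with row space $F$ so that $\Gamma_FK$ has volume $\omega_k$ and satisfies \eqref{eq:regular}. We keep this choice from now on. By \eqref{eq:image} we have $\Delta(\Gamma_F)=v(F)^{-k}$, and so \eqref{eq:BP} becomes
\begin{equation}\label{eq:BP2}
\int f(\Gamma)\,d\Gamma=\int_{G_{n,k}}v(F)^{-kn}\int f(M\Gamma_F)\,dm(M)\,d\nu_{n,k}(F).
\end{equation}
We first record two estimates for $m$.

\begin{lemma}\label{lem:m}
We have
$$m(\{M:\|M\|\ls1\})\gr\Big(\frac c{\sqrt n}\Big)^{kn}\qquad\hbox{and}\qquad\int\det(I+MM^T)^{-n}\,dm(M)\ls\Big(\frac C{\sqrt n}\Big)^{kn}.$$
\end{lemma}

\begin{proof}
Formula \eqref{eq:BP}, applied with orthonormal rows, gives $\int\phi(MM^T)\,dm(M)=\int\phi(\Gamma\Gamma^T)\,d\Gamma$ for Borel $\phi\gr0$. Hence we may estimate both quantities on $k\times n$ matrices.

A standard Gaussian $k\times n$ matrix has expected norm at most $2\sqrt n$, and its density is bounded by $1$. By Markov's inequality, $\vol_{kn}(\{\|\Gamma\|\ls4\sqrt n\})\gr1/2$. This proves the first estimate.

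For the second, let $x_1,\dots,x_k$ be the rows of $\Gamma$ and put $Q_j=I_n+\sum_{i\ls j}x_i\otimes x_i$. Then $\det(I+\Gamma\Gamma^T)=\det Q_k$ and $\det Q_j=(1+\langle Q_{j-1}^{-1}x_j,x_j\rangle)\det Q_{j-1}$. The substitution $x_j=Q_{j-1}^{1/2}u$ gives
$$\int_{\R^n}(\det Q_j)^{-s}\,dx_j=(\det Q_{j-1})^{-s+\frac12}\int_{\R^n}(1+\|u\|_2^2)^{-s}\,du.$$
We integrate over $x_k,\dots,x_1$ in turn. The exponents that occur are $s=n,n-\frac12,\dots,n-\frac{k-1}2$, and all are at least $\frac{n+1}2$. Each step therefore contributes a factor of at most
$$\int_{\R^n}(1+\|u\|_2^2)^{-\frac{n+1}2}\,du=\frac{(n+1)\omega_{n+1}}2\ls\Big(\frac C{\sqrt n}\Big)^n.\qedhere$$
\end{proof}

With $\beta$ as in Theorem~\ref{th:regular}, define
$$\mathcal R(K)=\{\Gamma\in\R^{k\times n}: N(\Gamma K,tB_2^k)\ls e^{\beta k/t}\ \hbox{ for all }t\gr1\}.$$
This set is closed, because a covering by a given number of closed balls passes to the limit along a subsequence.

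\begin{lemma}\label{lem:lower}
We have $\vol_{kn}(\mathcal R(K))\gr\big(c/(\sqrt n\,\overline v)\big)^{kn}$.
\end{lemma}

\begin{proof}
If $\|M\|\ls1$, then $M$ maps every ball into a ball of the same radius. Thus $N(M\Gamma_FK,tB_2^k)\ls N(\Gamma_FK,tB_2^k)$, and $M\Gamma_F\in\mathcal R(K)$ for every $F$. Now apply \eqref{eq:BP2} and Lemma~\ref{lem:m}.
\end{proof}

The converse estimate holds for a larger set of matrices, and can be restricted to any part of the Grassmannian.

\begin{lemma}\label{lem:upper}
Let $a\gr1$ and let $\mathcal A\subseteq G_{n,k}$ be a Borel set. Let $\mathcal S$ be the set of matrices $\Gamma$ of rank $k$ with $F(\Gamma)\in\mathcal A$ and $\vrad(\Gamma K+B_2^k)\ls a$. Then
$$\vol_{kn}(\mathcal S)\ls\Big(\frac{Ca^2}{\sqrt n}\Big)^{kn}\int_{\mathcal A}v^{-kn}\,d\nu_{n,k}.$$
\end{lemma}

\begin{proof}
Suppose that $\Gamma=M\Gamma_F\in\mathcal S$. Since $B_2^k$ is covered by at most $e^{\beta k}$ translates of $\Gamma_FK$, the set $MB_2^k+B_2^k$ is covered by at most $e^{\beta k}$ translates of $\Gamma K+B_2^k$. Comparing support functions, we also see that $MB_2^k+B_2^k\supseteq(I+MM^T)^{1/2}B_2^k$. It follows that $\det(I+MM^T)^{1/2}\ls(e^\beta a)^k$. Therefore
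$$\mathbf 1_{\mathcal S}(M\Gamma_F)\ls\mathbf 1_{\mathcal A}(F)\,(e^\beta a)^{2kn}\det(I+MM^T)^{-n}$$
for all $M$ and $F$. We conclude by \eqref{eq:BP2} and Lemma~\ref{lem:m}.
\end{proof}

\section{Projections of almost minimal volume}

Choose $F_0$ with $v(F_0)=v_0$, and write $\Gamma_0=\Gamma_{F_0}$ and $D_0=\Gamma_0K$. We will show that many matrices $\Gamma_0+s\Gamma$, with $\Gamma\in\mathcal R(K)$ and $s$ small, have their row space in $\mathcal A_\varepsilon$. By \eqref{eq:image}, this requires an upper bound for the volume of the image of $K$ and a lower bound for $\Delta$. We begin with the volume.

\begin{lemma}\label{lem:volume}
Let $0<\eta\ls1/2$, $|s|\ls\eta^3$ and $\Gamma\in\mathcal R(K)$. Then $\Gamma'=\Gamma_0+s\Gamma$ satisfies
$$\vol_k(\Gamma'K)\ls e^{(2\beta+1)\eta k}\,\omega_k\qquad\hbox{and}\qquad\vrad(\Gamma'K+B_2^k)\ls3e^{2\beta}.$$
\end{lemma}

\begin{proof}
Take $t=1/\eta$ in the definition of $\mathcal R(K)$. Since $|s|/\eta\ls\eta^2$, the set $s\Gamma K$ is covered by at most $e^{\beta\eta k}$ translates of $\eta^2B_2^k$. By \eqref{eq:regular}, with the same $t$, the ball $\eta^2B_2^k$ is covered by at most $e^{\beta\eta k}$ translates of $\eta D_0$. Now $\Gamma'K\subseteq D_0+s\Gamma K$ and $D_0$ is convex, so
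$$N(\Gamma'K,(1+\eta)D_0)\ls e^{2\beta\eta k}.$$
As $\vol_k(D_0)=\omega_k$, the first assertion follows. Using also $N(B_2^k,D_0)\ls e^{\beta k}$, we cover $\Gamma'K+B_2^k$ by at most $e^{2\beta k}$ translates of $(2+\eta)D_0$. This gives the second assertion.
\end{proof}

For $\Delta$ we use a form of the classical extremal property of Chebyshev polynomials.

\begin{lemma}\label{lem:poly}
Let $0<\eta\ls1/2$. There is a set $\Sigma\subseteq\{s\in\R:\eta^4\ls|s|\ls\eta^3\}$ with $2(k+1)$ elements such that every real polynomial $P$ of degree at most $k$ satisfies
$$\max_{s\in\Sigma}|P(s)|\gr e^{-2\eta k}|P(0)|.$$
\end{lemma}

\begin{proof}
Let $T$ be the Chebyshev polynomial of degree $k$, transferred to the interval $[\eta^2,1]$. Let $x_0<\dots<x_k$ be the points of this interval where it takes the values $\pm1$, which alternate. The Lagrange polynomials $\ell_j$ for these nodes have alternating signs at $0$. Hence
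$$\sum_{j=0}^k|\ell_j(0)|=|T(0)|\ls\Big(\frac{1+\eta}{1-\eta}\Big)^k\ls e^{4\eta k}.$$
Here we used the bound $(y+\sqrt{y^2-1})^k$ for the standard Chebyshev polynomial at $y=\frac{1+\eta^2}{1-\eta^2}$.

Put $\Sigma=\{\pm\eta^3\sqrt{x_j}:0\ls j\ls k\}$. The function $Q(x)=P(\eta^3\sqrt x)P(-\eta^3\sqrt x)$ is a polynomial in $x$ of degree at most $k$. Thus
$$P(0)^2=Q(0)=\sum_{j=0}^kQ(x_j)\ell_j(0)\ls e^{4\eta k}\max_{s\in\Sigma}|P(s)|^2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smallball}]
The upper bound is Markov's inequality, since
$$\nu_{n,k}(\mathcal A_\varepsilon)\,((1+\varepsilon)v_0)^{-kn}\ls\overline v^{\,-kn}.$$

For the lower bound, put $\eta=\varepsilon/(4\beta+6)$ and take $\Sigma$ from Lemma~\ref{lem:poly}. Let $U_0$ be a $k\times n$ matrix whose rows form an orthonormal basis of $F_0$. For $\Gamma\in\mathcal R(K)$ consider
$$P_\Gamma(s)=\det\big((\Gamma_0+s\Gamma)U_0^T\big),$$
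a polynomial of degree at most $k$. Since $U_0^TU_0$ is the orthogonal projection onto $F_0$, we have
$$\Delta(\Gamma_0+s\Gamma)\gr|P_\Gamma(s)|\qquad\hbox{and}\qquad|P_\Gamma(0)|=\Delta(\Gamma_0)=v_0^{-k}.$$
By Lemma~\ref{lem:poly}, the closed sets
$$\mathcal R_s=\{\Gamma\in\mathcal R(K):|P_\Gamma(s)|\gr e^{-2\eta k}v_0^{-k}\},\qquad s\in\Sigma,$$
cover $\mathcal R(K)$. Fix $s\in\Sigma$ with $\vol_{kn}(\mathcal R_s)\gr\vol_{kn}(\mathcal R(K))/(2k+2)$.

Every $\Gamma'\in\Gamma_0+s\mathcal R_s$ has rank $k$. By \eqref{eq:image} and Lemma~\ref{lem:volume},
$$v(F(\Gamma'))^k=\frac{\vol_k(\Gamma'K)}{\omega_k\,\Delta(\Gamma')}\ls e^{(2\beta+3)\eta k}v_0^k=e^{\varepsilon k/2}v_0^k\ls(1+\varepsilon)^kv_0^k.$$
So $F(\Gamma')\in\mathcal A_\varepsilon$. By the second part of Lemma~\ref{lem:volume}, $\Gamma_0+s\mathcal R_s$ is contained in the set $\mathcal S$ of Lemma~\ref{lem:upper}, with $\mathcal A=\mathcal A_\varepsilon$ and $a=3e^{2\beta}$. Since $|s|\gr\eta^4$, Lemmas~\ref{lem:lower} and \ref{lem:upper} give
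$$\frac{\eta^{4kn}}{2k+2}\Big(\frac c{\sqrt n\,\overline v}\Big)^{kn}\ls\vol_{kn}(\Gamma_0+s\mathcal R_s)\ls\Big(\frac C{\sqrt n}\Big)^{kn}\int_{\mathcal A_\varepsilon}v^{-kn}\,d\nu_{n,k}\ls\Big(\frac C{\sqrt n\,v_0}\Big)^{kn}\nu_{n,k}(\mathcal A_\varepsilon).$$
Finally, $2k+2\ls4^{kn}$ and $\eta\asymp\varepsilon$. Hence $\nu_{n,k}(\mathcal A_\varepsilon)\gr(c\,\varepsilon^4v_0/\overline v)^{kn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The ratio in the theorem equals
$$\Big(\int_{G_{n,k}}v^{-kp}\,d\nu_{n,k}\Big)^{-\frac1{kp}}\Big/\big(v_0\,\rho_k(K)^{n/p}\big).$$
It is at least $1$, because $v^{-kp}\ls v_0^{-k(p-n)}v^{-kn}$. On the other hand, integrating only over $\mathcal A_\varepsilon$ and using Theorem~\ref{th:smallball}, we get
$$\Big(\int_{G_{n,k}}v^{-kp}\,d\nu_{n,k}\Big)^{-\frac1{kp}}\ls(1+\varepsilon)\,v_0\Big(\frac{\rho_k(K)}{c\,\varepsilon^4}\Big)^{n/p}.$$
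Choose $\varepsilon=n/p$ and use $1+\varepsilon\ls e^{n/p}$.
\end{proof}

The next statement contains \eqref{eq:threshold}.

\begin{corollary}\label{cor:threshold}
For every $A>1$ and $\delta>0$ there is $R=R(A,\delta)$ such that, for every convex body $K$ in $\R^n$ and $1\ls k\ls n-1$,
$$\frac{n\log\rho_k(K)}{\log A}\ls p_A(K,k)\ls(1+\delta)\,\frac{n\log\max\{\rho_k(K),R\}}{\log A}.$$
\end{corollary}

\begin{proof}
With $x=p/n\gr1$, Theorem~\ref{th:main} reads
$$\rho_k(K)^{1/x}\ls\frac{W_{[k,-p]}(K)}{W_{[k,-\infty]}(K)}\ls\big((Cx)^4\rho_k(K)\big)^{1/x}.$$
The lower bound for $p_A$ follows at once. For the upper bound, put $r=\max\{\rho_k(K),R\}$ and $x=(1+\delta)\log r/\log A$. If $R$ is large enough, then $x\gr1$ and $(Cx)^4\ls r^\delta$. The right hand side above is then at most $r^{(1+\delta)/x}=A$.
\end{proof}

\begin{remark}\rm
Let $D$ be a symmetric convex body in $\R^n$. By \eqref{eq:santalo} we have $\vrad(D\cap F)\asymp\vrad(P_F(D^\circ))^{-1}$. So Theorem~\ref{th:main} has a counterpart for sections: for all $p\gr n$,
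$$\Big(\int_{G_{n,k}}\vol_k(D\cap F)^p\,d\nu_{n,k}\Big)^{\frac1{kp}}\asymp\Big(\int_{G_{n,k}}\vol_k(D\cap F)^n\,d\nu_{n,k}\Big)^{\frac1{kp}}\Big(\max_{F\in G_{n,k}}\vol_k(D\cap F)\Big)^{\frac1k(1-\frac np)}.$$
\end{remark}

\section{The isotropic case}

We first apply Theorem~\ref{th:main} to the unit ball $B_r^n$ of $\ell_r^n$, for $2\ls r\ls\infty$. Meyer and Pajor \cite{MP} proved that $\vol_k(B_r^n\cap F)\gr\vol_k(B_r^k)$ for every $F\in G_{n,k}$. Projections contain the corresponding sections, so the coordinate projections are minimal. Since $\vol_k(B_r^k)^{1/k}\asymp k^{-1/r}$, we get $W_{[k,-\infty]}(B_r^n)\asymp(n/k)^{1/r}$.

The inclusion $B_r^n\subseteq n^{1/2-1/r}B_2^n$ gives $\Phi_{[k]}(B_r^n)\lesssim\sqrt{n/k}$, and the reverse bound holds for all bodies by \cite{PP}. Hence
\begin{equation}\label{eq:lr}
\rho_k(B_r^n)\asymp(n/k)^{\frac12-\frac1r}\qquad\hbox{and}\qquad W_{[k,-p]}(B_r^n)\asymp(n/k)^{\frac1r+(\frac12-\frac1r)\frac np}\quad\hbox{for }p\gr n.
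\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:iso}]
Let $K$ be isotropic and $F\in G_{n,k}$. The marginal on $F$ of the uniform measure on $K$ is log-concave, is supported on $P_F(K)$, and has covariance $L_K^2I$. By the slicing theorem of Klartag and Lehec \cite{KL}, in its form for log-concave measures, the density of this marginal is at most $(C/L_K)^k\ls C_1^k$. Thus $\vol_k(P_F(K))\gr C_1^{-k}$, that is, $W_{[k,-\infty]}(K)\gtrsim1$. Together with \eqref{eq:general}, this gives
$$\log\rho_k(K)\ls\tfrac12\log(n/k)+\tfrac12\log\log(en/k)+C.$$
By \eqref{eq:lr}, the cube satisfies $\log\rho_k(B_\infty^n)=\frac12\log(n/k)+O(1)$. Both assertions now follow from Corollary~\ref{cor:threshold}.
\end{proof}

\section{The unconditional case}

By Theorem~\ref{th:main}, it remains to compute the two endpoints $p=\infty$ and $p=n$ for the cross-polytope. We will use that $\vol_n(B_1^n)^{1/n}\asymp1/n$. The first assertion of the next lemma is contained in \cite[Section~6]{CS}, and we recall its short proof.

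\begin{lemma}\label{lem:min}
We have $W_{[k,-\infty]}(B_1^n)\asymp\sqrt{n/k}$. Moreover, $W_{[k,-\infty]}(TB_1^n)\ls W_{[k,-\infty]}(B_1^n)$ for every $T\in GL(n)$.
\end{lemma}

\begin{proof}
The lower bound follows from $B_1^n\supseteq n^{-1/2}B_2^n$. For the upper bound, split $\{1,\dots,n\}$ into $k$ blocks, each of size at least $n/(2k)$, and let $F$ be spanned by their normalized indicator vectors. In this orthonormal basis of $F$ we have $P_F(B_1^n)\subseteq\sqrt{2k/n}\,B_1^k$. Hence $\vol_k(P_F(B_1^n))^{1/k}\lesssim1/\sqrt{kn}$.

For the second assertion we may assume $|\det T|=1$. Put $S=T^{-1}(T^{-1})^T$, so that $\mathrm{tr}\log S=0$. For every $k\times n$ matrix $V$ with orthonormal rows,
\begin{equation}\label{eq:jensen}
\log\det(VSV^T)\gr\mathrm{tr}\big(V(\log S)V^T\big).
\end{equation}
To see this, rotate the rows $u_1,\dots,u_k$ of $V$ so that $VSV^T$ is diagonal, and use Jensen's inequality $\log\langle Su_i,u_i\rangle\gr\langle(\log S)u_i,u_i\rangle$.

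Let the rows of $U$ be an orthonormal basis of a subspace on which the projection of $B_1^n$ has minimal volume. Apply \eqref{eq:jensen} to $V=Ug$, where $g$ runs over the signed permutation matrices. The average of $g(\log S)g^T$ is $\frac1n(\mathrm{tr}\log S)I=0$. So for some $g$ the matrix $\Gamma=UgT^{-1}$ satisfies $\Delta(\Gamma)\gr1$. Since $\Gamma TB_1^n=UB_1^n$, formula \eqref{eq:image} gives $\vol_k(P_{F(\Gamma)}(TB_1^n))\ls\vol_k(UB_1^n)$.
\end{proof}

For the other endpoint, we estimate the volume of $\mathcal R(B_1^n)$ by counting in two ways.

\begin{lemma}\label{lem:phi}
We have $\Phi_{[k]}(B_1^n)\asymp\sqrt{n/k}\,\sqrt\Lambda$.
\end{lemma}

\begin{proof}
We use the notation of Section~3 with $K=B_1^n$, so that $\Phi_{[k]}(K)\asymp n\overline v/\sqrt k$. If $g_1,\dots,g_n\in\R^k$ are the columns of $\Gamma$, then $\Gamma K=\conv\{\pm g_1,\dots,\pm g_n\}$.

The matrices with all columns in $B_2^k$ form a set of volume $\omega_k^n$, and they satisfy $\vrad(\Gamma K+B_2^k)\ls2$. Lemma~\ref{lem:upper}, with $\mathcal A=G_{n,k}$, gives $\overline v\lesssim\sqrt{k/n}$. Thus $\Phi_{[k]}(K)\lesssim\sqrt n$. Combined with \eqref{eq:general}, this proves the upper bound.

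We turn to the lower bound. If $n<\alpha k$, with $\alpha$ as in Theorem~\ref{th:random}, then $\Lambda\asymp1$ and the claim follows from Lemma~\ref{lem:min}. So assume $n\gr\alpha k$.

For $\Gamma\in\mathcal R(K)$, the set $\Gamma K+B_2^k$ is covered by at most $e^{\beta k}$ balls of radius $2$. By \eqref{eq:santalo}, its polar body $D_\Gamma$ satisfies $\vrad(D_\Gamma)\gr c_1$. Also, $D_\Gamma\subseteq B_2^k$, and $|\langle g_i,y\rangle|\ls1$ for all $i$ and all $y\in D_\Gamma$.

For $Y=(y_1,\dots,y_n)\in(B_2^k)^n$, put $Q_Y=\conv\{\pm y_1,\dots,\pm y_n\}$. Let $\Omega$ be the set of pairs $(\Gamma,Y)\in\mathcal R(K)\times(B_2^k)^n$ such that
$$\vrad(Q_Y)\gr c_2\sqrt{\Lambda/k}\qquad\hbox{and}\qquad|\langle g_i,y_j\rangle|\ls1\ \hbox{ for all }i,j.$$
Here $c_2$ is the product of $c_1$ and the constant $c$ in Theorem~\ref{th:random}.

Fix $\Gamma\in\mathcal R(K)$. By Theorem~\ref{th:random}, at least half of the tuples $Y\in(D_\Gamma)^n$, in measure, satisfy $(\Gamma,Y)\in\Omega$. So this section of $\Omega$ has volume at least $\frac12(c_1^k\omega_k)^n$.

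Now fix $Y$. If $(\Gamma,Y)\in\Omega$, then every column of $\Gamma$ lies in $Q_Y^\circ$, and \eqref{eq:santalo} gives
$$\vol_k(Q_Y^\circ)\ls\omega_k\big(c_2^{-1}\sqrt{k/\Lambda}\,\big)^k\ls(C/\sqrt\Lambda)^k.$$
So this section of $\Omega$ has volume at most $(C/\sqrt\Lambda)^{kn}$. By Fubini's theorem,
$$\tfrac12(c_1^k\omega_k)^n\,\vol_{kn}(\mathcal R(K))\ls\omega_k^n\,(C/\sqrt\Lambda)^{kn}.$$
Lemma~\ref{lem:lower} now yields $\overline v\gtrsim\sqrt{\Lambda/n}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unco}]
The lower bound follows from the left inequality in Theorem~\ref{th:main} and Lemmas~\ref{lem:min} and \ref{lem:phi}.

Let $K$ be unconditional. We can write $K=TK_0$, where $T\in GL(n)$ and $K_0$ is isotropic and symmetric in the coordinate hyperplanes. Bobkov and Nazarov \cite{BN} proved that $K_0\subseteq CnB_1^n$. The volume radii of these two bodies are comparable, so $W_{[k,-p]}(K)\lesssim W_{[k,-p]}(TB_1^n)$. By Theorem~\ref{th:main}, the affine invariance of $\Phi_{[k]}$ and the two lemmas,
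$$W_{[k,-p]}(TB_1^n)\lesssim\Phi_{[k]}(B_1^n)^{\frac np}\,W_{[k,-\infty]}(B_1^n)^{1-\frac np}\lesssim\sqrt{n/k}\;\Lambda^{\frac n{2p}}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unco}]
If $p\gr n\log(e\Lambda)$, then $p\gr n$ and $\Lambda^{n/(2p)}\ls\sqrt e$. This proves (a).

For (b), note that every $p\ls n$ satisfies $W_{[k,-p]}(B_1^n)\gr\Phi_{[k]}(B_1^n)\gr c\sqrt{n\Lambda/k}$. This exceeds $A\sqrt{n/k}$ when $\Lambda\gr CA^2$ and $C$ is large. Hence $p>n$, and Theorem~\ref{th:unco} gives $\Lambda^{n/(2p)}\ls A/c$. Taking logarithms and using $A\gr2$, we obtain (b).

Finally, Lemmas~\ref{lem:min} and \ref{lem:phi} show that $\rho_k(B_1^n)\asymp\sqrt\Lambda$. So (c) follows from Corollary~\ref{cor:threshold}.
\end{proof}

\begin{remark}\rm
By Theorem~\ref{th:smallball}, the set $\mathcal A_1$ of subspaces on which the projection of $B_1^n$ has at most twice the minimal volume radius satisfies
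$$(c/\sqrt\Lambda)^{kn}\ls\nu_{n,k}(\mathcal A_1)\ls(C/\sqrt\Lambda)^{kn}.$$
This replaces the lower bound $(c/\sqrt n)^{k(n-k)}$ used in \cite{CS}, and explains why $\log n$ in \eqref{eq:CS} becomes $\log\Lambda$.
\end{remark}

\footnotesize
\medskip

\noindent{\bf Keywords:} affine quermassintegrals, negative moments, small-ball estimates, covering numbers, unconditional convex bodies.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 46B06, 52A40, 60D05.

\end{document}
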